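# A Dichotomy for Multi-Source Spanning Trees under Replication-Invariant Monotone Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a multi-source spanning tree problem, one tree carries messages from a set of sources to every vertex of a graph, and its cost is a function of the matrix of source-to-vertex distances. Connamacher and Proskurowski completed the classification of the six cost metrics built from sum and max. We classify every cost metric that is monotone, convex, positively homogeneous, and invariant under reordering and uniform replication of sources and of receivers. For each such metric, either a polynomial list of shortest paths trees always contains an optimal tree, or it is NP-hard to approximate the optimum within some constant factor greater than one. The hardness holds for unit edge lengths, with the number of sources part of the input. A structural condition on the metric decides which case applies. For example, an $\ell_p$ mean of $\ell_q$ means of the distances falls in the first case if $q=\infty$ and in the second otherwise.

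## 1 Introduction

When several senders multicast over one shared tree, they cannot all have shortest routes, and a cost metric is needed to compare the possible compromises. A simple way to build the tree is to choose a center and connect every vertex to it by a shortest path. This method is optimal for some metrics, while other, similar-looking metrics are $\mathcal{NP}$-hard to minimize. This paper shows that, within a wide class of metrics, nothing lies in between: either the simple method is exact, or the problem has no polynomial time approximation scheme (PTAS) unless $\mathcal P=\mathcal{NP}$.

For a spanning tree $T$ of $G=(V,E)$ and sources $S\subseteq V$, let $A_T=(d_T(s,v))_{s\in S,v\in V}$. Rows correspond to sources and columns to receivers. Rows and columns may carry *labels*, which are strings from a fixed set and can encode weights, priorities or multicast groups. A *cost metric* is a nonnegative function $N$ on nonnegative labeled matrices with three properties. In the first two, $A$ and $B$ have the same shape and labels.

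* **(A1)** If $A\le B$ entrywise, then $N(A)\le N(B)$.
* **(A2)** $N(A+B)\le N(A)+N(B)$, and $N(\lambda A)=\lambda N(A)$ for $\lambda\ge0$.
* **(A3)** $N$ is unchanged when rows or columns are permuted together with their labels. It is also unchanged by *replication*, which replaces every row by $p$ copies and every column by $q$ copies.

The metric is *anonymous* if there is only one label. The usual sums satisfy (A3) once they are written as averages, which affects neither optimal trees nor approximation ratios. Each cost metric defines a problem.

**Multi-Source Spanning Tree under $N$**

*Instance:* A connected graph $G=(V,E)$ with positive rational edge lengths, a nonempty set $S$ of $k$ sources, and labels for the rows and columns.

*Question:* Which spanning tree $T$ minimizes $N(A_T)$?

Table 1 gives some consequences of our results. Here "hard" means $\mathcal{NP}$-hard to approximate within some constant greater than one when $k$ is part of the input. "Easy" means solvable in polynomial time, given comparisons between values of $N$.

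| | Cost metric | Earlier status | This paper |
|---|---|---|---|
| 1 | $k$-SPST: $\mathrm{avg}_s\,\mathrm{avg}_v\,d_T(s,v)$ | $\mathcal{NP}$-complete [5] | hard |
| 2 | $k$-MVST: $\max_v\mathrm{avg}_s\,d_T(s,v)$ | $\mathcal{NP}$-complete [3] | hard |
| 3 | $k$-MSST: $\max_s\mathrm{avg}_v\,d_T(s,v)$ | $\mathcal{NP}$-complete [3] | hard |
| 4 | $k$-SVET: $\mathrm{avg}_v\max_s d_T(s,v)$ | $\mathcal P$ [3] | easy |
| 5 | $k$-SSET: $\mathrm{avg}_s\max_v d_T(s,v)$ | $\mathcal P$ [3] | easy |
| 6 | $k$-MEST: $\max_{s,v}d_T(s,v)$ | $\mathcal P$ [10, 11] | easy |
| 7 | any mean of maxima | | easy |
| 8 | any other mean of means | | hard |
| 9 | any positive combination of rows 4 and 5 | | hard |
| 10 | worst fractional matching of sources to receivers | | easy |

Table 1: Cost metrics classified by the dichotomy. Means are defined in Section 2.4.

Farley et al. [5] proved the first metric $\mathcal{NP}$-hard with two sources. The sixth was solved in [10, 11], and Connamacher and Proskurowski [3] settled the other four of the first six. Further algorithms for the eccentricity metrics appear in [6]. For arbitrary $k$, the first metric has a 2-approximation [14], and the second and third have 3-approximations [2]. The first metric has a PTAS when $k=2$ [13], when $S=V$ [15], and on complete graphs with metric lengths [12]. The second has a PTAS when $k=2$ [2]. These results treat individual metrics, and we know of no earlier classification of an axiomatically defined class. They also show that our hardness theorem cannot hold in general with only two sources. In particular, it does not replace the two-source results of [3, 5].

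We need a few definitions to state the theorem. A *point* of a graph is a vertex or a location on an edge. A *terminal tree* is a tree with positive edge lengths, together with finite nonempty families $I$ of labeled sources and $J$ of labeled receivers placed at its vertices. Several terminals may share a vertex. Its matrix is $A=(d(s,v))_{s\in I,v\in J}$. It is *proper* if $\max_{v\in J}d(c,v)\ge\max_{s\in I}d(c,s)$ for every point $c$. Every spanning tree of an instance is proper, because every source is also a receiver. For a point $c$, put
$$A^c(s,v)=d(s,c)+d(c,v).$$
These are the delays when every message is relayed through $c$. We call $N$ *central* if every proper terminal tree has a point $c$ with $N(A^c)=N(A)$.

**Theorem 1.1.** *Let $N$ be a cost metric, that is, a function satisfying (A1)–(A3).*

*(a) If $N$ is central, an optimal tree always lies in a list of $O(|V||E|)$ spanning trees. The list is independent of $N$ and is computable in polynomial time.*

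*(b) If $N$ is not central, there is $\varepsilon>0$ such that finding a tree of cost at most $1+\varepsilon$ times the optimum is $\mathcal{NP}$-hard. This holds for unit edge lengths, with $k$ part of the input.*

Section 2 proves (b). Section 3 proves (a), describes the central metrics, and shows that the same list gives a 3-approximation for every anonymous metric.

## 2 The Intractable Problems

The difficulty in (b) is that we know nothing about $N$ beyond the axioms and one tree on which centrality fails. From that tree we derive another, in which some sources and some receivers strictly prefer different places of attachment. We then make both groups pass through a common subgraph, where keeping their routes apart requires solving Set Splitting.

### 2.1 Stars and Traffic Matrices

Write $\langle D,A\rangle=\sum_{s,v}D(s,v)A(s,v)$, and let $\mathbf 1$ be the all-ones matrix. For given labeled index sets $I,J$, let
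$$\mathcal D=\{D\ge0:\ \langle D,A\rangle\le N(A)\text{ for all }A\ge0\}.$$
This set is compact and convex. Its members may be viewed as traffic matrices.

**Observation 2.1.**

*(i) $N(A)=\max_{D\in\mathcal D}\langle D,A\rangle$. In particular, $N$ is continuous on matrices of a given shape and labeling.*

*(ii) Replacing some equally labeled rows, or columns, by their average does not increase $N$.*

*(iii) Let $B\ge 0$ be indexed by $p$ copies of each $s\in I$ and $q$ copies of each $v\in J$. For $D\in\mathcal D$, let $\tilde D$ have the entry $D(s,v)/pq$ at each copy of $(s,v)$. Then $N(B)\ge\langle\tilde D,B\rangle$.*

*Proof.* The function $Z\mapsto N(\max(Z,0))$ is sublinear on all real matrices, so it is the maximum of the linear functions below it. Monotonicity makes their coefficients nonnegative, which gives (i). The matrix in (ii) is an average of permuted copies of the original matrix. For (iii), average each block of $B$, undo the replication, and apply (i). $\square$

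A *star* is a matrix $a\oplus b=(a_s+b_v)$, where $a$ and $b$ are real vectors. Each $A^c$ is a star. The *branches* of a tree at a point $c$ are the components left by deleting $c$. The following standard fact is a weighted form of the midpoint arguments in [3].

**Lemma 2.2.** *If $A$ is the matrix of a terminal tree and $a\oplus b\ge A$, then $A^c\le a\oplus b$ for some point $c$.*

*Proof.* Let $c$ minimize $f(x)=\max_s(d(s,x)-a_s)$ over all points, and let $x\ne c$. If every source attaining $f(c)$ lay in the branch containing $x$, a small step toward $x$ would decrease $f$. So one of these sources reaches $x$ through $c$, and $f(x)\ge f(c)+d(c,x)$. Therefore
$$d(s,c)-a_s+d(c,v)\le f(c)+d(c,v)\le f(v)\le b_v.\qquad\square$$

Define $N^*(A)=\inf\{N(Y):Y\text{ is a star and }Y\ge A\}$. For a terminal tree, Lemma 2.2 gives $N^*(A)=\min_cN(A^c)$. Thus $N$ is central exactly when $N=N^*$ on proper terminal trees.

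**Lemma 2.3.** *$N^*(A)$ is the maximum of $\langle D',A\rangle$ over all $D'\ge0$ that have the same row and column sums as some $D\in\mathcal D$.*

*Proof.* The stars above $A$ form a convex set, and $\mathcal D$ is compact and convex. The minimax theorem gives $N^*(A)=\max_{D\in\mathcal D}\inf_Y\langle D,Y\rangle$. For fixed $D$, the inner problem is the linear programming dual of maximizing $\langle D',A\rangle$ over $D'\ge0$ with the row and column sums of $D$. $\square$

**Lemma 2.4.** *Suppose $N$ is not central. After $N$ is multiplied by a positive constant, there are a matrix $A\ge0$ on some $I\times J$, a star $Y=a\oplus b\ge A$, a matrix $D\in\mathcal D$ whose entries sum to $1$, and disjoint sets $B_1,B_2,\dots$ of terminals with the following properties.*

*(i) All $a_s$ and $b_v$ are positive, and $\max b>\max a$.*

*(ii) $N(A)<N(Y)=\langle D,Y\rangle$.*

*(iii) $A(s,v)=Y(s,v)$ unless $s$ and $v$ lie in the same $B_i$.*

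*(iv) If $w_u$ is the row or column sum of $D$ at terminal $u$, then $\sum_{u\in B_i}w_u\le1$ for each $i$.*

*Proof.* Take a proper terminal tree whose matrix $A_0$ satisfies $N(A_0)<N^*(A_0)$. For small $\eta>0$, the matrix $A=A_0+3\eta\mathbf 1$ satisfies $N(A)<N^*(A_0)\le N^*(A)$. By Lemma 2.2, $N^*(A)=N(Y)$ for some star $Y=A_0^c+3\eta\mathbf 1$. Put $a_s=d(s,c)+\eta$ and $b_v=d(c,v)+2\eta$. Properness gives (i). Let the $B_i$ be the terminal sets of the branches at $c$. Then $Y-A$ is positive on pairs within a branch and zero elsewhere, which gives (iii).

Take $D,D'$ attaining the maximum in Lemma 2.3. Since $Y$ is a star,
$$N(Y)\ge\langle D,Y\rangle=\langle D',Y\rangle\ge\langle D',A\rangle=N(Y).$$
This proves (ii). In particular $D\neq0$, so we may scale $N$, $D$ and $D'$ to make the entries of $D$ sum to 1. The equality also shows that $D'$ vanishes on pairs within a branch. The sum in (iv) therefore counts each entry of $D'$ at most once. $\square$

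### 2.2 A Tree with Opposed Preferences

Through Section 2.3, fix a noncentral $N$ and the objects of Lemma 2.4. The source weights $w_s$ sum to 1, and so do the receiver weights $w_v$. Let $w_*$ be the least positive weight.

A *configuration* $C$ with $r$ branches consists of $M$ copies of every terminal, for some $M\ge1$. Each copy $x$ has a *position* in $\{0,\dots,r\}$ and a *height* $h(x)\ge1$. For a source copy $x$ and a receiver copy $y$, put
$$A_C(x,y)=\begin{cases}h(x)+h(y)-2&\text{if $x$ and $y$ have the same nonzero position,}\\ h(x)+h(y)&\text{otherwise.}\end{cases}$$
These are the distances in a tree with unit edges $z_0z_1,\dots,z_0z_r$, where a copy $x$ at position $i$ hangs from $z_i$ and has distance $h(x)$ from $z_0$.

A copy $x$ of $u$ has weight $w(x)=w_u/M$. Let $m_i(C)$ be the total weight at position $i$, and let $\sigma(C)$ be the weight of the source copies at position 1. Define
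$$W(C)=\sum_xw(x)h(x),\qquad F(C)=N(A_C)-W(C),$$
where the sum is over all copies. By Observation 2.1(iii), $F\ge-2$ always, and $F\ge0$ when $r=0$. We use three operations.

* *Replicating* all copies equally often preserves $F$, $\sigma$ and every $m_i$.
* *Raising* adds $\lambda a_s$ to the height of every copy of each source $s$, and $\lambda b_v$ to that of every copy of each receiver $v$, for some $\lambda\ge0$. By Lemma 2.4(ii), $W$ grows by exactly $\lambda N(Y)$. By (A2) and (A3), $F$ does not increase. Raising can make all heights as large as desired.
* *Relocating* moves some copies of height at least 3 to arbitrary positions and lowers their heights by 2. No entry of $A_C$ increases, so $F$ grows by at most twice the weight moved.

A configuration is *$\xi$-spread* if every terminal has at least a fraction $\xi$ of its copies at every position.

**Lemma 2.5.** *There are an integer $r\ge1$ and a rational $\gamma\in(0,1)$ for which the following hold, with $\xi=\gamma/(2r+2)$.*

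*(i) Some $\xi$-spread configuration $C_0$ with $r$ branches has $F(C_0)<-3\gamma$, and $m_i(C_0)\le1-2\gamma$ for all $i\ge1$.*

*(ii) Every configuration $C$ with $r$ branches and $m_i(C)<1$ for all $i\ge1$ satisfies $F(C)\ge-2\sigma(C)$.*

*Proof.* Call a configuration *deficient* if $F<0$ and $m_i<1$ for all $i\ge1$. We first construct one. Take one copy of each terminal, place $B_i$ at position $i$, and place the remaining terminals at position 0. Choose $\tau>0$ with $\tau(Y-A)\le2\cdot\mathbf 1$. Use heights $\lambda a_s$ and $\lambda b_v$, where $\lambda\ge\tau$ makes all heights at least 3. By Lemma 2.4(iii),
$$A_C\le\lambda Y-\tau(Y-A)=(\lambda-\tau)Y+\tau A.$$
Hence $F(C)\le\tau(N(A)-N(Y))<0$. Now replicate $M$ times and relocate one copy of each terminal to position 0. This increases $F$ by at most $4/M$, and Lemma 2.4(iv) gives $m_i\le1-1/M$ for $i\ge1$. For large $M$ the result is deficient.

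Let $r$ be the least number of branches of a deficient configuration. Then $r\ge1$. For (ii), raise $C$ and relocate the source copies at position 1 to position 0. Only receivers remain at position 1, and moving them to position 0 with unchanged heights alters no matrix entry. We obtain a configuration with $r-1$ branches, each of weight below 1, and with $F\le F(C)+2\sigma(C)$. It is not deficient, so (ii) follows.

For (i), take a deficient configuration with $r$ branches. Choose $\gamma$ so that $F<-5\gamma$ and $m_i\le1-3\gamma$ for $i\ge1$. After replicating and raising, relocate a fraction $\xi$ of the copies of every terminal to each of the $r+1$ positions. The weight moved is $2(r+1)\xi=\gamma$, which gives the stated bounds. $\square$

Fix $r,\gamma,\xi$ and $C_0$. Put $\kappa=2/\gamma^2$, and choose an integer $\alpha$ and a rational $\delta>0$ with
$$\alpha\ge\frac6\xi+\frac9\gamma+4,\qquad\delta\le\frac\xi{16},\qquad\Big(2\kappa+\frac{4\alpha}\xi+2\Big)\delta\le\frac{\gamma w_*}{30}.\tag{1}$$

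The next lemma is the main step. Since $N$ need not be smooth, we find the two opposed groups at a near-minimizer of a quadratically penalized function. This device is familiar from variational analysis (cf. [1]).

**Lemma 2.6.** *There is a $\xi$-spread configuration $C$ with $r$ branches, rational heights at least $3\alpha$, and $F(C)<0$, in which some receiver copy $y^*$ is higher than every source copy by at least $2$. Moreover, there are*

* *a position $j\ne1$ and a rational $t$ with $|t|\le9/\gamma$,*
* *a set $P$ at position $1$, forming a fraction $\delta$ of the copies of one source of positive weight, and*
* *a set $R$ at position $j$, forming a fraction $\delta$ of the copies of one receiver of positive weight,*

*with the following property. Replicate $C$ any number of times, retaining the names $P$ and $R$. Form $C'$ by moving members of $P$ of total weight $\rho_1$ to position $j$, adding $t$ to their heights, and moving members of $R$ of total weight $\rho_2$ to position $1$, subtracting $t$ from their heights. Let $B\ge0$ satisfy $B\ge A_{C'}-4\alpha\mathbf 1$ on $P\times R$ and $B\ge A_{C'}$ elsewhere. If $\rho_1+\rho_2\ge w_*\delta/10$, then*
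$$N(B)\ge N(A_C)+\delta^2.$$

*Proof.* On all $\xi$-spread configurations with $r$ branches, with any number of copies, define
$$\Phi(C)=F(C)+\gamma\sigma(C)+\kappa\sum_{i=1}^r\big(m_i(C)-m_i(C_0)\big)^2.$$
We have $\Phi\ge-2$ and $\Phi(C_0)<-2\gamma$. Choose $C$ with
$$\Phi(C)<-2\gamma\quad\text{and}\quad\Phi(C)<\inf\Phi+\delta^2.\tag{2}$$
Raising preserves (2). By Lemma 2.4(i), we can thus make all heights exceed $3\alpha$, and make some receiver copy exceed all source copies in height by more than 2. A small perturbation makes the heights rational and preserves these strict inequalities. Finally, replicate so that $\delta M$ is an integer.

Put $\Delta_i=m_i(C)-m_i(C_0)$ for $i\ge1$, and put $\Delta_0=0$. Since $F\ge-2$, (2) gives $\kappa\Delta_i^2\le2$. Thus $|\Delta_i|\le\gamma$, and $m_i(C)\le1-\gamma$ for $i\ge1$. Also $F(C)<-2\gamma$, so Lemma 2.5(ii) gives $\sigma(C)>\gamma$. Some source of positive weight therefore has at least a fraction $\gamma\ge2\xi$ of its copies at position 1. Choose $P$ among these copies.

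The receiver copies outside position 1 weigh at least $1-m_1(C)\ge\gamma$. Hence there are a position $j\ne1$ and a receiver $v$ of positive weight with at least a fraction $\gamma/r\ge2\xi$ of its copies at $j$. Choose $R$ among these copies. Since $\delta\le\xi$, every $C'$ in the statement is $\xi$-spread.

Put $\theta=2\kappa(\Delta_1-\Delta_j)$, so that $|\theta|\le8/\gamma$. Choose a rational $t$ with
$$-2\gamma/3\le t+\theta\le-\gamma/3.\tag{3}$$
Then $|t|\le9/\gamma$.

Now let $C'$ and $B$ be given. For each position, average the columns of $B$ belonging to the copies of $v$ at that position in $C'$. Members of $R$ form at most a fraction $\delta/\xi$ of each such group. The averaged matrix is therefore at least $A_{C''}$, where $C''$ is obtained from $C'$ by averaging the heights within each group and lowering all heights in $P$ by $4\alpha\delta/\xi$. The heights remain at least 1, and $N(B)\ge N(A_{C''})$ by Observation 2.1(ii).

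Each of $P$ and $R$ weighs at most $\delta$. Thus
$$W(C'')\ge W(C)+t(\rho_1-\rho_2)-4\alpha\delta^2/\xi,\qquad\sigma(C'')=\sigma(C)-\rho_1.$$
From $C$ to $C''$, the weight $m_1$ changes by $\rho_2-\rho_1$, and $m_j$ changes by the opposite amount. The quadratic term of $\Phi$ therefore grows by at most $\theta(\rho_2-\rho_1)+2\kappa\delta^2$. By (2), $\Phi(C'')\ge\Phi(C)-\delta^2$. Combining these estimates and using (3) and (1),
$$\begin{aligned}
N(A_{C''})-N(A_C)&\ge(t+\theta)(\rho_1-\rho_2)+\gamma\rho_1-(2\kappa+4\alpha/\xi+1)\delta^2\\
&\ge\frac\gamma3(\rho_1+\rho_2)-(2\kappa+4\alpha/\xi+1)\delta^2\\
&\ge\delta^2.\qquad\square
\end{aligned}$$

### 2.3 The Reduction

A two-coloring *splits* a set if the set contains both colors. We use the following consequence of Håstad's theorem on Set Splitting [8, Section 7].

**Theorem 2.7 (Håstad).** *Given a family of four-element sets, it is $\mathcal{NP}$-hard to distinguish the case in which some two-coloring splits every set from the case in which every two-coloring leaves at least one tenth of the sets unsplit.*

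Fix $C,j,t,P,R$ from Lemma 2.6, and put $N_0=N(A_C)$. The configuration and its parameters are finite rational data depending only on $N$, so they can be built into the reduction. Given a family of $n$ sets, construct a graph $H$ in four parts. Edges of length zero are allowed for now.

1. The *hub* has vertices $z_0,\dots,z_r$ and edges $z_0z_i$ of length 1.
2. The *switch* has two ports $g_1,g_2$, a vertex for each element, and two vertices $\Sigma^+,\Sigma^-$ for each set $\Sigma$. Each element is adjacent to both ports. Both $\Sigma^+$ and $\Sigma^-$ are adjacent to the elements of $\Sigma$. All these edges have length 0.
3. The edge $e_1=z_1g_1$ has length $\alpha-1$. The edge $e_2=z_jg_2$ has length $\alpha+t$ if $j=0$, and $\alpha+t-1$ otherwise.
4. Replicate $C$ exactly $n$ times, using one replica of each copy for each set $\Sigma$. Every resulting copy becomes a leaf. The $\Sigma$-replica of $x\in P$ hangs from $\Sigma^+$ by an edge of length $h(x)-\alpha$. The $\Sigma$-replica of $y\in R$ hangs from $\Sigma^-$ by an edge of length $h(y)-\alpha-t$. Any other copy $x$ at position $i$ hangs from $z_i$, by an edge of length $h(x)$ if $i=0$ and $h(x)-1$ otherwise.

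The switch is the usual encoding of hypergraph coloring by two disjoint connected subgraphs (cf. [9]). For a spanning tree $T$ of $H$, let $B_T$ be the matrix of distances from source copies to receiver copies.

Suppose $T$ contains all hub edges. The path in $T$ from a switch vertex to $z_0$ then uses exactly one of $e_1,e_2$. Give the vertex color 1 or 2 accordingly. We call this the coloring *induced* by $T$.

**Lemma 2.8.**

*(i) If some coloring splits every set, then $H$ has a spanning tree $T$ that contains every edge of positive length and for which $B_T$ is a replication of $A_C$.*

*(ii) If a spanning tree $T$ satisfies $N(B_T)<N_0+\delta^2$, then it contains all hub edges, and its induced coloring leaves fewer than $n/10$ sets unsplit.*

*Proof.* For (i), take all edges outside the switch. Join each element of color $i$ to $g_i$. Join each $\Sigma^+$ to an element of $\Sigma$ of color 1, and each $\Sigma^-$ to one of color 2. Members of $P$ now reach the hub at $z_1$, and members of $R$ reach it at $z_j$. All copies have their original distances from $z_0$. Since $j\ne1$, all source-to-receiver distances agree with $A_C$.

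For (ii), first suppose that $T$ omits a hub edge $z_0z_i$. Call a pair $(x,y)$ *ordinary* if $x\notin P$ and $y\notin R$. Call it *separated* if exactly one of its members has position $i$ in $C$. Counting only the two leaf edges shows that ordinary pairs have distance at least $h(x)+h(y)-2$, and other pairs have distance at least $h(x)+h(y)-3\alpha$. The path of an ordinary separated pair must use both $e_1$ and $e_2$. Its length is at least
$$h(x)+h(y)-2+(\alpha-1)+(\alpha+t-1)\ge h(x)+h(y)+\alpha.$$
Under $\tilde D$, separated pairs have total weight at least $\xi$, because $C$ is $\xi$-spread. Pairs that are not ordinary have total weight at most $2\delta$. By Observation 2.1(iii) and (1),
$$N(B_T)\ge W(C)+\alpha(\xi-2\delta)-6\alpha\delta-2\ge W(C)+1.$$
Since $F(C)<0$, this exceeds $N_0+\delta^2$. Thus $T$ contains all hub edges.

Root $T$ at $z_0$. Call a member of $P$ *misplaced* if its neighbor has color 2, and a member of $R$ misplaced if its neighbor has color 1. A misplaced member of $P$ reaches the hub at $z_j$, and its distance from $z_0$ has increased by $t$. A misplaced member of $R$ reaches the hub at $z_1$, and its distance has decreased by $t$. Moving the misplaced copies thus defines a configuration $C'$ as in Lemma 2.6. Outside $P\times R$ we have $B_T=A_{C'}$. On $P\times R$,
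$$B_T(x,y)\ge h(x)+h(y)-2\alpha-t\ge A_{C'}(x,y)-4\alpha.$$

The parents of $\Sigma^+$ and $\Sigma^-$ are elements of $\Sigma$. If $\Sigma$ is unsplit, these two vertices have the same color, so the copies hanging from one of them are misplaced. Those copies weigh at least $w_*\delta/n$. With $n/10$ or more unsplit sets, Lemma 2.6 would give $N(B_T)\ge N_0+\delta^2$. $\square$

It remains to make all lengths equal to one and to make every vertex a receiver. The second change needs care, because a metric such as max can be determined by a single added vertex.

*Proof of Theorem 1.1(b).* Let $\omega=N(\mathbf 1)$, evaluated on $I\times J$. Choose positive integers $L_0,q_0$ and a number $\varepsilon>0$ such that $L_0$ clears the denominators of all lengths in $H$ and
$$(1+\varepsilon)(N_0+\omega/L_0)<(1-1/q_0)(N_0+\delta^2).\tag{4}$$
These constants depend only on $N$.

Let $\nu=|V(H)|$ and $L=L_0\nu$. Replace each edge of length $l>0$ by a path of $Ll$ unit edges, and give each switch edge length 1. Call the vertices of this graph *old*, and let $q$ be $q_0$ times their number.

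For each receiver copy $y$, assign to $y$ the vertices on its subdivided leaf edge, except the end in the hub or switch. Assign all remaining old vertices to one replica of $y^*$. Attach new leaves to each $y$ by unit edges, assigning them to $y$, until exactly $q$ vertices are assigned to it. Every vertex takes the receiver label of the copy to which it is assigned. The sources are the source copies, with their labels.

This defines an instance $G$ in polynomial time. Its distance matrices have the shape and labels of a replication of $A_C$.

Suppose that every set can be split, and extend the tree of Lemma 2.8(i) to $G$. If a vertex $p$ is assigned to $y$, its distance from any source $x$ is at most
$$L\,A_C(x,y)+\nu,$$
where $\nu$ covers the switch edges and a possible new leaf edge. This is immediate for new leaves and for vertices on the leaf edge of $y$. Any other old vertex corresponds to a point of the tree in $H$ whose distance from $z_0$ is at most the largest source height, and hence at most $h(y^*)-2$. The bound then follows from $A_C(x,y^*)\ge h(x)+h(y^*)-2$. By the axioms, the optimum is at most
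$$LN_0+\nu\omega=L(N_0+\omega/L_0).$$

Conversely, let $T'$ be any spanning tree of $G$. The edges of $H$ whose replacement paths lie entirely in $T'$ form a spanning tree $T$ of $H$. At least a fraction $1-1/q_0$ of the vertices assigned to $y$ are new leaves, and each is at distance at least $L\,B_T(x,y)$ from $x$. Averaging the columns assigned to each $y$ gives
$$N(A_{T'})\ge(1-1/q_0)\,L\,N(B_T).$$

If every set can be split and $T'$ is within $1+\varepsilon$ of optimal, (4) now gives $N(B_T)<N_0+\delta^2$. By Lemma 2.8(ii), $T$ contains the hub and induces a coloring with fewer than $n/10$ unsplit sets. This can be checked in polynomial time without evaluating $N$, and it is impossible in the second case of Theorem 2.7. $\square$

### 2.4 Particular Cost Metrics

A hardness proof now requires only one proper terminal tree with $N<N^*$. Below, "hard" refers to the conclusion of Theorem 1.1(b).

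**Corollary 2.9.** *An anonymous cost metric with $N\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)<N\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ is hard. This includes the first three metrics of Table 1.*

*Proof.* The first matrix belongs to a single edge with a source and a receiver at each end. In any $2\times2$ star, the two diagonals have equal sums. A star above this matrix therefore has average entry at least 1, and cost at least $N(\mathbf 1)$ by Observation 2.1(ii). $\square$

Combining two easy metrics can also produce a hard one.

**Corollary 2.10.** *For $0<\lambda<1$, the metric $\lambda\,\mathrm{avg}_v\max_sd_T(s,v)+(1-\lambda)\,\mathrm{avg}_s\max_vd_T(s,v)$ is hard.*

*Proof.* Take the unit path $0,1,2$, with sources $0,1$ and all vertices as receivers. A star $Y\ge A$ of the same cost would have the same row maxima $(2,1)$ and column maxima $(1,1,2)$ as $A$. This gives the contradiction
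$$3\le Y(0,2)+Y(1,0)=Y(0,0)+Y(1,2)\le2.\qquad\square$$

A *mean* is a function on nonnegative vectors that satisfies the anonymous versions of (A1)–(A3) and has value 1 on all-ones vectors. Examples are the $\ell_p$ means for $1\le p\le\infty$ and the average of the largest tenth of the entries, counted fractionally. A *nested metric* applies an inner mean $g$ to every column, or to every row, and then applies an outer mean $f$ to the results. The six metrics in [3] are nested.

**Theorem 2.11.** *A nested metric is central if its inner mean is $\max$. Otherwise it is not central, and hence is hard.*

*Proof.* Suppose $g=\max$ acts on columns. Replacing every entry by its column maximum gives a star of the same cost. The argument for rows is the same.

Conversely, suppose the metric is central. Let $z$ be a positive vector with $\max z\le2\min z$, and let $e>0$. Call the terminals over which $g$ aggregates *inner*, and the others *outer*. At each end of an edge of length $e$, attach one outer terminal by a leg of length $h$, and inner terminals by legs of lengths $z_i-h$. Take $h=\min z$ if the outer terminals are receivers, and $h=0$ otherwise. Contract legs of length zero. At each end the longest receiver leg is at least as long as every source leg, so this symmetric tree is proper. Its cost is $g(z,z+e)$.

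Averaging a star above its matrix with the mirror image of that star does not increase the cost. In the averaged star, an inner terminal has equal entries for the two outer terminals, so both entries are at least $z_i+e$. Centrality therefore implies
$$g(z,z+e)\ge g(z+e).\tag{5}$$

Fix $m\ge1$ and put $e=1/(2m)$. Define $z^0=(1)$ and $z^{i+1}=(z^i-e,z^i)$. For $i<m$, the entries of $z^i-e$ lie in $[1/2,1]$, so repeated use of (5) gives $g(z^m)\ge1$. Exactly one of the $2^m$ entries of $z^m$ equals 1, and the others are at most $1-e$. If $u$ is the corresponding unit vector, then
$$1\le g(z^m)\le1-e+e\,g(u).$$
Thus $g(u)\ge1$. By replication and monotonicity, the same holds for unit vectors of every dimension at most $2^m$. Since $m$ is arbitrary, $g\ge\max$. The reverse inequality follows from (A1). $\square$

## 3 The Tractable Problems

The positive results follow the approach of [3]: compare an optimal tree with a shortest paths tree rooted at one of its points.

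### 3.1 A List of Candidate Trees

The first lemma is due to McMahan and Proskurowski [11]. We include a proof of the form needed here. Assume $|V|\ge2$.

**Lemma 3.1.** *A list $Q$ of $O(|V||E|)$ spanning trees can be computed in polynomial time such that, for each point $c$ of $G$, some $T\in Q$ satisfies $d_T(u,v)\le d_G(u,c)+d_G(c,v)$ for all $u,v\in V$.*

*Proof.* Let $c$ lie on an edge $pq$ of length $l$, at distance $x$ from $p$ along the edge. Put
$$V_p=\{v:d_G(p,v)-d_G(q,v)\le l-2x\},\qquad V_q=V\setminus V_p.$$
Then $d_G(c,v)$ equals $x+d_G(p,v)$ on $V_p$, and $l-x+d_G(q,v)$ on $V_q$. By the triangle inequality, a shortest path from a vertex of $V_p$ to $p$ stays in $V_p$. The same holds for $V_q$ and $q$.

If both sets are nonempty, take shortest paths trees on them, rooted at $p$ and $q$, and add the edge $pq$. If $V_q$ is empty, take a shortest paths tree rooted at $p$, and act symmetrically if $V_p$ is empty. The resulting tree has the required property and can be chosen from $pq$ and $V_p$ alone. Each edge gives at most $|V|+1$ threshold sets $V_p$. $\square$

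**Lemma 3.2.** *For every cost metric $N$ and every spanning tree $T^*$, some $T\in Q$ satisfies $N(A_T)\le N^*(A_{T^*})$.*

*Proof.* Choose a point $c$ of $T^*$ with $N(A_{T^*}^c)=N^*(A_{T^*})$. Since $d_G\le d_{T^*}$, Lemma 3.1 supplies a tree $T\in Q$ with $A_T\le A_{T^*}^c$. $\square$

*Proof of Theorem 1.1(a).* Apply Lemma 3.2 to an optimal tree $T^*$. This tree is proper, so $N^*(A_{T^*})=N(A_{T^*})$. $\square$

### 3.2 The Structure of Central Metrics

Call a cost metric a *hose metric* if, for all labeled index sets, membership of a nonnegative matrix in $\mathcal D$ depends only on its row and column sums. Such a metric is the worst total delay of traffic that is constrained only through the amounts sent and received. The name comes from the hose model of network design [4]. Shortest paths trees also arise in that model, for the different objective of reserving capacity [7].

**Theorem 3.3.** *A cost metric is central if and only if it agrees with a hose metric on every proper terminal tree.*

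*Proof.* For necessity, it suffices to show that $N^*$ is always a hose metric. Monotonicity, sublinearity and permutation invariance follow from its definition. Stars remain stars under replication and block averaging, so $N^*$ is also invariant under replication. Suppose $D\ge0$ satisfies $\langle D,A\rangle\le N^*(A)$ for all $A\ge0$, and let $D'\ge0$ have the same row and column sums. For every star $Y\ge A$,
$$\langle D',A\rangle\le\langle D',Y\rangle=\langle D,Y\rangle\le N^*(Y)=N(Y).$$
Hence $\langle D',A\rangle\le N^*(A)$, as required.

For sufficiency, let $N$ agree with a hose metric $N'$ on proper terminal trees, and let $A$ be the matrix of such a tree. Lemma 2.3 gives $(N')^*=N'$, so $N'(A^c)=N'(A)$ for some $c$. Attach each source, and two copies of each receiver, to a common center by separate legs, using their distances from $c$ as lengths and contracting legs of length zero. This terminal tree is proper, and its matrix is a replication of $A^c$. Therefore $N(A^c)=N'(A^c)=N'(A)=N(A)$. $\square$

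For example, fix a rational $\beta\in(0,1]$. Maximize $\langle D,A\rangle$ over $D\ge0$ with row sums at most $1/k$, column sums at most $1/|V|$, and total at most $\beta$. This is the worst fractional matching in row 10 of Table 1. It is a hose metric and can be evaluated by linear programming, so its spanning tree problem is solvable in polynomial time.

### 3.3 Approximating the Remaining Anonymous Metrics

The factor 3 obtained in [2] for $k$-MVST and $k$-MSST extends to all anonymous metrics.

**Theorem 3.4.** *For every anonymous cost metric, $Q$ contains a tree of cost at most three times the optimum.*

*Proof.* Let $A$ be the matrix of an optimal tree. Let $\bar a_s$ be its row averages, $\bar b_v$ its column averages, and $\mu$ its overall average. Averaging
$$A(s,v)\le A(s,v')+A(s',v')+A(s',v)$$
over $s'$ and $v'$ shows that the star $(\bar a_s+\mu+\bar b_v)$ lies above $A$. Each of its three summands, viewed as a matrix, costs at most $N(A)$ by Observation 2.1(ii). Thus $N^*(A)\le3N(A)$, and Lemma 3.2 applies. $\square$

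## 4 Conclusion

For cost metrics satisfying (A1)–(A3), and with the number of sources part of the input, shortest paths trees account for every tractable case unless $\mathcal P=\mathcal{NP}$. A central metric is minimized by a fixed polynomial list of trees. Every other metric is $\mathcal{NP}$-hard to approximate within some constant greater than one, even with unit edge lengths.

Two questions remain. The reduction replicates sources, so it does not classify the metrics for a fixed $k$. Such a classification must have a third case, because 2-SPST is $\mathcal{NP}$-hard but has a PTAS. Also, the constant $\varepsilon$ depends on the metric and is not explicit, and we have not determined the best approximation ratio for each noncentral metric.
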